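# *THE NUMBER OF SCANS IN THE TIME TRANSPORTATION PROBLEM WITH GRADED SUPPLIES AND DEMANDS*

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $T=\{t_{ij}\}$ be an $m\times n$ matrix of delivery times, $m\le n$, and let $M=(a_1,\dots,a_m;\,b_1,\dots,b_n)$ be a system of positive supplies and demands with a common total $W$. A *solution* is a non-negative matrix $X=\{x_{ij}\}$ with row sums $a_i$ and column sums $b_j$. In the *Time Transportation Problem* (TTP) one seeks

$$t^*=\min_X\ \max_{x_{ij}>0}t_{ij}. \tag{1}$$

W. Szwarc ([11]) solved the TTP by a method which never transforms the matrix $T$. Only a basis passes from one iteration to the next, and an iteration consults $T$ only to find the fastest cell of a certain set. Thus an iteration costs one scan of the matrix and a memory of $O(n)$ cells. We ask how few iterations any method with such resources can make, even if it may change the whole solution at once and compute without limit.

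By a *scanning method with memory $s$* we mean one which reads the cells of $T$ repeatedly in a fixed order and retains at most $s$ bits between consecutive cells. It has free access to $M$, to its position in the sequence of scans and to a string of random bits. For every $T$ with entries 0 and 1 it must give $t^*$ with probability at least $2/3$. For such matrices the memory used in [11] is $O(n\log n)$ bits.

Rows and columns will be called *lines*, and all lines except the last row and the last column *ordinary*. Put $K=m+n$. For $D\ge2$ we call $M$ *$D$-graded* if the amounts (supplies or demands) of the ordinary lines belong to $\{1,K,\dots,K^{D-1}\}$ and no ordinary row has the same amount as an ordinary column.

The nearest earlier results concern the value of a minimum source–sink cut in a network with $n$ nodes and exponentially large capacities, and the lexicographically first maximal independent set of a graph. S. Assadi, Y. Chen and S. Khanna ([1]) proved that with memory nearly linear in $n$ these problems need about $n^{1/5}$ scans. S. Assadi, P. Ghosh, B. Loff, P. Mittal and S. Mukhopadhyay ([2]) raised this to about $n^{1/3}$, and in general to $(n^2/s)^{1/3}$, up to logarithmic factors (see also [3], Section 1.3). These results concern the computation of a value or of a set. The TTP with two times asks only whether a flow of a value known in advance exists, which can be much easier (see the last remark of Section 3).

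This paper proves the following. Let $\delta>0$ be fixed, $n$ large, $n^\delta\le m\le n$ and $s\ge20n$. Then, for every order of reading, the number of scans needed for the worst $D$-graded system is, up to absolute constant factors,

$$\min\Big(D,\ \big\lceil\sqrt{mn/s}\,\big\rceil\Big). \tag{2}$$

In particular, every scanning method with the memory of [11] needs $\Omega(\sqrt{n/\log n})$ scans on some $n\times n$ problem. The amounts in our examples have $O(D\log n)$ digits. We claim nothing new for polynomially bounded amounts, and we do not know whether systems which are not graded can need more than (2).

Several ideas are borrowed. The simulation of circuits by greedy independent sets and by flows with geometric capacities goes back to [5], [7] and [8]. Pointer chasing is a standard source of lower bounds on rounds ([9]), and pointers shared between two persons are used in [1] and [2]. We also use the coset coding of [10] and a theorem of [4], stated below.

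**2. Definitions and theorems.** From now on $t_{ij}\in\{0,1\}$. A cell is *fast* if its time is 0, and a row and a column are *joined* if their common cell is fast. A set $Z$ of lines is *free* if no two of its lines are joined. By $w(Z)$ we denote the sum of its amounts. The supply and demand theorem ([6]) says that

$$t^*=1\quad\text{if and only if}\quad w(Z)>W\ \text{ for some free set } Z. \tag{3}$$

This is also the obstruction exhibited in Theorem 2 of [11].

Let $M$ be graded and let $L$ be a set of ordinary lines. Go through $L$ in order of decreasing amounts and *take* a line unless it is joined to a line already taken. Lines of equal amounts are parallel, so their order is immaterial. The taken lines form the *greedy set* $Z(L)$.

THEOREM 1. *If $M$ is graded, then $Z(L)$ is the unique free subset of $L$ of greatest weight. If moreover all cells of the last row and column are fast and $L$ consists of all ordinary lines, then $t^*=1$ if and only if $w(Z(L))>W$.*

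Proof. Let $Z\ne Z(L)$ be a free subset of $L$, and let $K^e$ be the greatest amount at which the two sets differ. A line of $Z$ with this amount is joined to no heavier line of $Z(L)$, so it is taken. Hence $Z(L)$ has more lines of amount $K^e$ than $Z$ has. All lighter lines together weigh less than $K^e$, which proves the first assertion.

Under the additional assumption, a free set containing the last row consists of rows only, and so weighs at most $W$. The same applies to the last column. Now use (3). ∎

We next consider an auxiliary problem. There are $r$ *tables*, each having $N$ *entries* indexed by a common set of *addresses*. The entry $(k,z)$ of table $k$ consists of an address $\pi_k(z)$ and a bit $e_k(z)$. Starting from a fixed address $z_0$, put

$$z_k=\pi_k(z_{k-1}),\qquad F=\sum_{k=1}^r e_k(z_{k-1})\pmod 2. \tag{4}$$

A procedure works in *rounds* if in each round it asks for a set of items, chosen in view of the earlier answers, and receives them all together.

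THEOREM 2. *Let the $\pi_k$ be uniformly random permutations and the $e_k(z)$ uniformly random bits, all independent. A procedure which asks for at most $Q$ entries in at most $R$ rounds finds $F$ with probability at most*

$$\frac12+\frac{R+4Q/N}{2r}.$$

Proof. We may assume that the procedure is deterministic. We shall *open* all the entries asked for and some others. The *front* is the least $k$ for which $(k,z_{k-1})$ is not open, or $r+1$ if there is none. A round which begins with front $k\le r$ is carried out in three parts.

(a) Open the entries asked for in the tables after $k$. Then open completely each of those tables which has more than $N/2$ open entries.

(b) Open the entry $(k,z_{k-1})$.

(c) Open the remaining entries asked for.

The front advances in every such round. Hence before (b) the tables $k,\dots,r$ have been affected only by parts (a). Table $k$ is not completely open, so it has at most $N/2$ open entries. Let $V$ be the set of addresses which are not values of $\pi_k$ at open entries. Then $|V|\ge N/2$, and given everything opened so far, $z_k$ is uniform on $V$.

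For $v\in V$ follow the entries $(k+1,v),\ (k+2,\pi_{k+1}(v)),\dots$ as long as they are open, and call the resulting, possibly empty, sequence the *chain* of $v$. The chains of different addresses are disjoint, because the tables are permutations. Let $E$ be their union. The front advances by one more than the length of the chain of $z_k$. Its expected advance is therefore at most $1+2|E|/N$.

The sets $E$ of different rounds are disjoint. Indeed, suppose that an entry of table $j$ belongs to these sets for fronts $k<k'$, so that $j>k'$. Because of the earlier round, its unique predecessor in table $k'$ is open. In the later round its chain would therefore start at a value of $\pi_{k'}$ at an open entry, contrary to the definition of $V$.

All members of the sets $E$ were opened in parts (a), and these parts open at most $2Q$ entries. Thus the expected total advance is at most $R+4Q/N$, and the front reaches $r+1$ with probability at most $(R+4Q/N)/r$. If it ends at $k\le r$, the unopened bit $e_k(z_{k-1})$ is independent of the answer and of the other terms of (4). The answer is then right with probability $1/2$. ∎

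Now let two persons hold different parts of the data. A *protocol* is an exchange of alternating messages between them. They share random bits and may remember everything. We need the following theorem of A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir and T. Pitassi ([4], Theorem 1.2 in the round-preserving form of Section 5 there). We state it, slightly weakened, for the inner product $\langle\cdot,\cdot\rangle$ modulo 2.

LIFTING THEOREM. *There is an integer $c_0\ge1$ with the following property. Let $\nu\ge2$, $d\ge c_0\log_2\nu$ and $f:\{0,1\}^\nu\to\{0,1\}$. Let one person hold $y_1,\dots,y_\nu\in\{0,1\}^d$ and the other $y'_1,\dots,y'_\nu\in\{0,1\}^d$. Suppose that a protocol with at most $R$ messages and $C$ bits in all computes $f(\langle y_1,y'_1\rangle,\dots,\langle y_\nu,y'_\nu\rangle)$ with error at most $1/3$ on every input. Then a randomized procedure computes $f$ with error at most $2/5$ on every input, asking for at most $c_0(C/d+1)$ input bits in at most $c_0R$ rounds.*

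All linear algebra below is modulo 2. Put

$$h=\lceil\log_2n\rceil,\qquad \ell=20h,\qquad d=2c_0h,\qquad \kappa=\ell d.$$

Fix a $2h\times\ell$ matrix $G$ such that every non-empty sum of its rows has more than $2h$ ones. It exists, because fewer than $2^{\ell/2}$ vectors have at most $\ell/10$ ones, so that a random matrix fails with probability less than $2^{2h-\ell/2}<1$.

Let the addresses be the binary strings of some length less than $2h$, let $z_0=0$, and suppose that

$$rN\ell\le 2^{2h}. \tag{5}$$

For every $(k,z)$, person $P\in\{1,2\}$ holds a string $y^P_k(z)$ of $\kappa$ bits, divided into $\ell$ blocks of length $d$. The inner products of corresponding blocks form a vector $\sigma_k(z)\in\{0,1\}^\ell$. We define the entry $(\pi_k(z),e_k(z))$ as the initial segment of $G\sigma_k(z)$ of the appropriate length. Then (4) defines a function $F(y^1,y^2)$, whether or not the $\pi_k$ are permutations.

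THEOREM 3. *If a protocol with $2p$ messages, $p\ge1$, of at most $s$ bits each computes $F(y^1,y^2)$ with error at most $1/3$ on every input, then*

$$r\le400\,c_0\,p\Big(1+\frac{s}{\kappa N}\Big).$$

Proof. By (5) the Lifting Theorem applies with $\nu=rN\ell$. It gives a procedure which computes $F$ with error at most $2/5$ and asks for at most $c_0(2ps/d+1)$ bits of the vectors $\sigma_k(z)$, in at most $R=2c_0p$ rounds.

Take random tables as in Theorem 2. Extend each entry by zeros to a vector $\eta$ of length $2h$, and choose its vector $\sigma$ uniformly among the solutions of $G\sigma=\eta$, independently for different entries. By the choice of $G$, its rows together with any $2h$ distinct unit vectors are linearly independent. Hence any $2h$ coordinates of $\sigma$ are uniformly distributed, whatever $\eta$ may be.

We can therefore run the procedure by asking for entries. As long as at most $2h$ coordinates of a vector $\sigma$ have been requested, we answer with fresh random bits. In the round in which this number is first exceeded, we ask for the entry and choose $\sigma$ uniformly among the solutions which agree with our earlier answers. The answers have the correct distribution, the number of rounds is unchanged, and the number of entries asked for is at most $Q=c_0(2ps/d+1)/(2h)$.

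The probability of success is at least $3/5$, so Theorem 2 gives

$$\frac r5\le R+\frac{4Q}N\le2c_0p+2c_0+\frac{80c_0ps}{\kappa N}.$$

This implies the theorem. ∎

**3. Construction of a hard TTP.** Fix $\delta>0$ and an order of the cells. Let $n$ be sufficiently large in terms of $\delta$, let $n^\delta\le m\le n$ and $s\ge n$, and suppose that

$$r=\Big\lfloor\min\big(D/30,\ \sqrt{mn/s}\,\big)\Big\rfloor\ge1.$$

Note that $r\le\sqrt m$. Put $\lambda=256\kappa$, and let $\alpha,\gamma$ be the greatest integers such that

$$2^\alpha\le\frac m{8r},\qquad 2^\gamma\le\frac n{64\lambda r}.$$

Both are positive. The addresses will be the pairs $z=(u,v)\in\{0,1\}^\alpha\times\{0,1\}^\gamma$, so that $N=2^{\alpha+\gamma}$. Then $\alpha+\gamma<2h$, condition (5) holds, and

$$\kappa N>\frac{mn}{2^{19}r^2}\ge\frac s{2^{19}}. \tag{6}$$

Call the first $\lfloor mn/2\rfloor$ cells in the given order *part* 1, and the others *part* 2. We shall construct a single system $M$, and for each $(y^1,y^2)$ a matrix $T$, such that part $P$ of $T$ depends only on $y^P$ and $t^*=F(y^1,y^2)$. The greedy set will carry out the computation (4), and its weight will depend on nothing but the result.

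1\. *Reserve the lines of the tables.* For $k\le r$ and $P\in\{1,2\}$ we need rows $\rho(k,P,u)$ and columns $\chi(k,P,v,j,c)$, where $j\le\lambda$ and $c\in\{0,1\}$. These are at most $m/8$ rows for each $P$, and at most $n/16$ columns in all.

If exactly $m'$ rows have at least $n/4$ cells in part $P$, then $\lfloor mn/2\rfloor\le m'n+(m-m')n/4$, whence $m'\ge m/3-1$. So we can choose distinct ordinary rows $\rho(k,P,u)$, each having at least $n/4$ cells in its own part $P$.

Draw the columns $\chi$ one by one, uniformly among the unused ordinary columns, the two values of $c$ being drawn consecutively. Call $j$ *usable* for $(k,P,u,v)$ if the row $\rho(k,P,u)$ meets both columns $\chi(k,P,v,j,c)$ in part $P$. Whatever the earlier draws, a new column meets this row in part $P$ with probability at least $(n/4-n/16-1)/n\ge1/8$. Hence the number of usable $j$ stochastically dominates a binomial variable with mean $\lambda/64=4\kappa$. By Chernoff's inequality it is less than $2\kappa$ with probability at most $e^{-\kappa/2}$.

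Draw also a uniformly random $\kappa\times\lambda$ matrix $H$. Any $2\kappa$ given columns of $H$ have rank less than $\kappa$ with probability at most $2^{-\kappa}$. There are $2rN\le n^2$ quadruples $(k,P,u,v)$, and $\kappa\ge40h^2$. We can therefore fix the columns $\chi$ and the matrix $H$ so that for every quadruple the columns of $H$ with usable indices have rank $\kappa$.

2\. *Write in the data.* For every $(k,P,u,v)$ choose a vector $\xi=\xi^P_k(u,v)\in\{0,1\}^\lambda$ which vanishes outside the usable indices and satisfies

$$H\xi=y^P_k(u,v).$$

Join $\rho(k,P,u)$ to $\chi(k,P,v,j,c)$ if and only if $c\ne\xi_j$. No other cell will depend on $(y^1,y^2)$. The cells belonging to indices which are not usable are constant, so part $P$ depends only on $y^P$.

3\. *Begin the computation.* The ordinary lines will be arranged in *levels* $1,2,\dots$ of decreasing amounts, with columns on the odd levels and rows on the even ones. Two ordinary lines are joined only when we say so. A line is thus taken into the greedy set exactly when it is joined to no taken line of an earlier level.

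A *register* is a pair of rows of one level, labelled 0 and 1, of which exactly one is taken. The label of that row is the value of the register.

Put one column on level 1 and $\alpha+\gamma+1$ pairs of rows on level 2. Join the column to row 1 of every pair. These registers hold the address $z_0=0$ and the initial value 0 of the sum in (4).

4\. *Gates.* A function $\varphi:\{0,1\}^g\to\{0,1\}$ of $g$ registers is computed on two later levels as follows. On the first put a column for every $\omega\in\{0,1\}^g$, joined for each $i$ to row $1-\omega_i$ of the $i$th register. Only the column representing the actual values is taken. On the second put two rows, and join row $c$ to all columns $\omega$ with $\varphi(\omega)\ne c$. These rows form a register holding the value of $\varphi$.

5\. *Read table $k$.* Steps 5 and 6 are performed for $k=1,\dots,r$. Put $q=26(k-1)+2$. Suppose that registers on levels at most $q$ hold $z_{k-1}=(u,v)$ and the sum of the first $k-1$ terms in (4).

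On level $q+1$ put two columns for each $i\le\alpha$, and join column $c$ to row $1-c$ of the register of $u_i$. Exactly the column $u_i$ of this pair is taken.

On level $q+2$ put all the rows $\rho(k,P,u')$, and join each of them, for every $i$, to column $1-u'_i$ of the $i$th pair. Exactly the two rows $\rho(k,P,u)$ are taken.

On level $q+3$ put all the columns $\chi(k,P,v',j,c)$, and join each of them, for every $i$, to row $1-v'_i$ of the register of $v_i$. By step 2, such a column is taken if and only if $v'=v$ and $c=\xi^P_k(u,v)_j$. So exactly one column is taken for each $(P,j)$.

On level $q+4$ put two rows for each $(P,j)$, and join row $c$ to all the columns $\chi(k,P,v',j,1-c)$. These registers hold $\xi^1_k(z_{k-1})$ and $\xi^2_k(z_{k-1})$.

6\. *Decode the entry.* Each bit of $y^P_k(z_{k-1})$ is a sum of at most $\lambda$ of the bits just read. Each bit of the entry $(k,z_{k-1})$ is a sum of at most $\kappa$ products of a bit of $y^1_k(z_{k-1})$ and a bit of $y^2_k(z_{k-1})$. The new partial sum in (4) has one further term, the old partial sum.

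Use gates with at most $g=\lceil\sqrt h\,\rceil$ arguments. Since $g^5\ge\lambda$ for large $n$, each of these sums needs at most five layers of gates. Hence $z_k$ and the new partial sum are obtained in $5+1+5$ layers, on the levels $q+5,\dots,q+26$.

This takes $O(\log^4n)$ gates of at most $2^g+2$ lines each. The number of lines used in the whole construction, apart from those reserved in step 1, is thus $r\,n^{o(1)}$. This is less than $m/2$, because $r\le\sqrt m$ and $m\ge n^\delta$. So there are enough ordinary rows and columns.

7\. *Fix the amounts.* On level $26r+3$ put one column, joined to row 0 of the register holding $F$. It is taken if and only if $F=1$. Put the unused ordinary columns on level 1 and the unused ordinary rows on level 2. They are always taken. Give the lines of level $q$ the amount $K^{26r+3-q}$.

On every level except the last, the number of taken lines is independent of $(y^1,y^2)$. Therefore the greedy set $Z$ of all ordinary lines satisfies

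$$w(Z)=W+F(y^1,y^2) \tag{7}$$

with a constant $W$.

Let $A$ and $B$ be the total amounts of the ordinary rows and of the ordinary columns. Each of these two sets is free and differs from $Z$. For $y^1=y^2=0$ we have $F=0$, so the first part of Theorem 1 gives $W>A$ and $W>B$. Put

$$a_m=W-A,\qquad b_n=W-B,$$

and make all cells of the last row and column fast. Since $26r+3\le D$, we have obtained a $D$-graded system with total $W<K^D$. By (7) and Theorem 1,

$$t^*=F(y^1,y^2). \tag{8}$$

THEOREM 4. *There is an absolute constant $c>0$ with the following property. Let $\delta>0$, $n\ge n_0(\delta)$, $n^\delta\le m\le n$, $D\ge2$ and $s\ge n$. For every order of the cells there is a $D$-graded system of integers less than $K^D$ for which every scanning method with memory $s$ makes at least*

$$c\,\min\Big(D,\ \big\lceil\sqrt{mn/s}\,\big\rceil\Big)$$

*scans in the worst case.*

Proof. At least one scan is needed for any system. This settles the case $r=0$, in which the minimum is less than 30.

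Let $r\ge1$, and take the system of steps 1–7. Suppose that a method makes at most $p$ scans. Person $P$ can run it on part $P$ and then send the contents of the memory to the other person. By (8) this is a protocol for $F$ with $2p$ messages of $s$ bits. Theorem 3 and (6) give

$$r\le400\,c_0\,(1+2^{19})\,p.$$

Since $r$ is at least $1/60$ of the minimum in the statement, the proof is complete. ∎

Remark. The times 0 and 1 may be replaced by 1 and any $\tau>1$. So the bound applies also to approximating $t^*$ within any prescribed factor.

Remark. The proof allows both persons unlimited memory, and so it covers another extension of the method of [11], in which no order of reading occurs. Suppose that a method learns about $T$ only by naming, in each iteration, $q\ge n$ arbitrary sets of cells. For each set it is told the first cell of least time, together with that time. One iteration is simulated by two messages of $O(q\log n)$ bits. Hence, for $m,n,D$ as in Theorem 4, such a method needs $\Omega\big(\min(D,\sqrt{mn/(q\log n)})\big)$ iterations for some $D$-graded system.

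Remark. Let $m=n$ and $D=n$. Attach a source to the rows and a sink to the columns by arcs of capacities $a_i$ and $b_j$, and regard the fast cells as arcs of capacity $W$. Then $t^*=0$ exactly when the minimum cut equals $W$. Also, $Z$ is the lexicographically first maximal independent set of the graph of fast cells on the ordinary lines. Thus both problems of [1] and [2] mentioned in Section 1 need $\Omega(n/\sqrt s)$ scans when $s\ge n$.

The bound of Theorem 4 cannot be raised within the class of graded systems. The proof uses the familiar device of running a greedy algorithm in batches.

THEOREM 5. *Let $m\le n$ and $s\ge20n$, and put $k=\lceil\sqrt{8mn/s}\,\rceil$. For every $D$-graded system and every order of the cells there is a deterministic scanning method with memory $s$ which makes at most $1+4\min(D,2k+1)$ scans.*

Proof. In the first scan record the last row and column. For each free subset $Y$ of these two lines, let $L_Y$ be the set of ordinary lines joined to no member of $Y$. By (3) and Theorem 1, $t^*=1$ if and only if $w(Y)+w(Z(L_Y))>W$ for one of these at most four sets $Y$. We treat them in turn.

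List $L_Y$ by decreasing amounts and cut the list into consecutive batches. Spend one scan on each batch. In it, mark the lines of the batch which are joined to a line already taken, and record the cells in which rows of the batch meet columns of the batch. This determines which lines of the batch are taken. All the marks, the last row and column and the result so far occupy at most $7n<s/2$ bits.

If each batch consists of the lines of one amount, there are at most $D$ batches and no cells to record. Alternatively, close a batch as soon as it has $\lceil m/k\rceil$ rows or $\lceil n/k\rceil$ columns. Then there are at most $2k+1$ batches. Since $k\le m$, each has at most $4mn/k^2\le s/2$ cells to record. ∎

Theorems 4 and 5 together prove the assertion made about (2).

Remark. The repetition of amounts within a level is essential. If $M$ is graded and all its ordinary amounts are different, then five scans with memory $20n$ suffice. Indeed, the subsets of $L_Y$ are then ordered lexicographically by weight. Let $Z_0$ be the lightest subset weighing more than $W-w(Y)$; if there is none, $Y$ can be discarded. One scan tells which lines are joined to a heavier member of $Z_0$, and so finds the heaviest line at which $Z_0$ violates the greedy rule. We have $w(Z(L_Y))\ge w(Z_0)$ exactly when there is no such line or it lies outside $Z_0$. Thus a hard greedy set does not by itself give a hard TTP. In our construction the identity (7) prevents the known total $W$ from revealing the course of the computation.

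**4. Example.** The reading of a table and the choice of amounts can be seen in a simplified $4\times4$ TTP, where $K=8$. The supplies are in the right margin and the demands in the bottom one.

| | | | | |
|---|---|---|---|---|
| 1 | 1 | 0 | 0 | **64** |
| 0 | 0 | 1 | 0 | **64** |
| 1 | 0 | 1 | 0 | **1** |
| 0 | 0 | 0 | 0 | **455** |
| **512** | **8** | **8** | **56** | |

Column 1 is always taken. It selects row 1 or row 2, which play the part of addresses. Columns 2 and 3 stand for the values 0 and 1, and the table holds 0 in row 1 and 1 in row 2. Row 3 is taken when the value read is 1. Here $W=512+64+8=584$.

The greedy set consists of column 1, row 1 and column 2. Its weight is 584, so $t^*=0$. An optimal solution is

| | | | |
|---|---|---|---|
| | | 8 | 56 |
| 64 | | | |
| | 1 | | |
| 448 | 7 | | |

Now interchange $t_{11}$ and $t_{21}$, that is, change the address. The greedy set becomes column 1, row 2, column 3 and row 3. Its weight is 585, so $t^*=1$. Indeed, rows 2 and 3 offer 65 units, while their fast cells lead only to columns 2 and 4, which accept 64.
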